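\documentclass[11pt]{llncs}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Sev}{\mathcal{S}_{\mathsf{ev}}}
\newcommand{\Savg}{\mathcal{S}_{\mathsf{avg}}}
\newcommand{\Sp}{\mathcal{S}_{p}}
\newcommand{\Avg}{\mathsf{Avg}}
\newcommand{\Ev}{\mathsf{Ev}}
\newcommand{\avg}{\mathsf{avg}}
\newcommand{\ev}{\mathsf{ev}}
\newcommand{\win}{\mathsf{win}}
\newcommand{\lose}{\mathsf{lose}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\zed}{\mathbb{Z}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\NPcoNP}{\mathrm{NP}\cap\mathrm{coNP}}

\title{Average and Steady-State Simulation Distances on Timed Automata are Lipschitz Equivalent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
Chatterjee and Prabhu measure how well one timed system simulates another by the \emph{eventual maximal} mismatch, and by the \emph{long-run average} mismatch, between global event times in non-Zeno runs. On individual traces the average can be zero while large mismatches recur forever. We show that the simulation distances of timed automata cannot separate in this way. For every pair of non-blocking, diagonal-free timed automata there is a constant $C$ such that, on all pairs of states, the eventual maximal distance lies between the average distance and $C$ times the average distance. In particular, the two distances vanish together and are finite together. We do not bound $C$, but we also prove an inequality of H\"older type with explicit constants. The equivalence fails for the trace refinement distances, even with one clock per automaton.

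For the underlying objectives on finite game graphs we determine the worst ratio between the two values up to a constant factor. We also show that in average debit level games the minimizing player has memoryless optimal strategies, and that the threshold problem is in $\NPcoNP$ and at least as hard as mean-payoff games. This answers a question recorded as open by Bouyer, Markey, Randour, Larsen and Laursen.
\end{abstract}

\section{Introduction}

An implementation rarely reproduces the event times of its specification exactly, and quantitative simulation measures the error. In the framework of Chatterjee and Prabhu~\cite{CP}, player~2 runs the implementation and player~1 answers each of his transitions in the specification. The \emph{mismatch} in a round is the absolute difference between the two global times. Plays in which the implementation is Zeno are disregarded. Player~1 may seek to minimize the supremum of the mismatches, their upper limit, or their long-run average. This gives three directed metrics on states.

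Two of these metrics describe long-run behavior: the eventual maximal, or steady-state, distance $\Sev$, and the average distance $\Savg$. Clearly $\Savg\le\Sev$. An average seems to be a much weaker guarantee, since it ignores whatever happens on a set of rounds of density zero. We ask how much weaker it is.
\begin{quote}
\emph{Can two timed automata be close on average, and yet far apart in the steady state?}
\end{quote}
We show that on the states of any fixed pair of timed automata the two distances differ by at most a constant factor. Three examples delimit this statement. In each of them the implementation takes one transition every $2$ time units.

\begin{example}[The Factor Depends on the Automata]
Let the specification be a cycle of $m\ge2$ locations with delays $3,1,2,\dots,2$, and let all observations be equal. The mismatch is $1$ in one round out of $m$ and is $0$ otherwise. Thus $\Sev=1$ and $\Savg=1/m$.\qed
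\end{example}

\begin{example}[Optimal Strategies May Need Recurring Spikes]\label{ex:spikes}
Let all observations be equal. The specification has clocks $x,y$, starts in $\ell_0$ with $x=y=0$, and has the following edges.
\[
\begin{array}{c|c|c|c|c|c}
\text{edge}&\ \ell_0\to\ell_1\ &\ \ell_1\to\ell_2\ &\ \ell_2\to\ell_1\ &\ \ell_2\to\ell_3\ &\ \ell_3\to\ell_0\\\hline
\text{guard}&2<x<3&x=4&y=4&x=3&x=4\\
\text{reset}&y&x&y&\text{none}&x
\end{array}
\]
The invariants are $x<3$ at $\ell_0$, $x\le3$ at $\ell_2$, and $x\le4$ elsewhere. Even rounds have mismatch $0$. At $\ell_0$ player~1 picks an offset in $(0,1)$, which recurs as the mismatch of the odd rounds. She can change the offset only by passing through $\ell_3$, at the price of one mismatch of size $1$.

Keeping a small offset forever shows that $\Sev=\Savg=0$. The average $0$ is attained by switching to smaller and smaller offsets more and more rarely. Every strategy that attains it visits $\ell_3$ infinitely often, and so has eventual maximal mismatch $1$. The equivalence therefore concerns the values of the games and does not hold strategy by strategy.\qed
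\end{example}

\begin{example}[Trace Refinement Behaves Differently]\label{ex:refine}
The implementation produces every sequence over the observations $\circ,\bullet$ that starts with $\circ$. The specification can follow every such sequence. It has one clock and uses delays $1$, $2$ and $3$, which change its lag behind the implementation by $-1$, $0$ and $+1$. In its initial mode it keeps the lag at $0$ on $\circ$ and at $1$ on $\bullet$. At any $\bullet$ it may leave this mode for good, as follows. Each transition up to and including the one into the next $\bullet$ changes the lag by $-1$ or $0$, at will. Each further transition up to and including the one into the following $\bullet$ adds $1$. One more transition subtracts $1$, and the lag is constant from then on. If the two stretches have $g$ and $g'$ transitions, the final lag can be made $0$ iff $g'\le g$.

If some stretch between consecutive $\bullet$'s is no longer than its predecessor, the specification thus has a run whose mismatch is eventually $0$. Otherwise $\bullet$ has density zero, and the initial mode has average mismatch $0$. So the average refinement distance is $0$. On a sequence with infinitely many, strictly growing stretches, every run has mismatch at least $1$ infinitely often. So the eventual maximal refinement distance is $1$.\qed
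\end{example}

\noindent\textbf{Our Contributions.}
All timed automata are diagonal-free and non-blocking, as in~\cite{CP}. Clock values and delays need not be bounded.
\begin{itemize}
\item[$\star$] For every pair of timed automata there is a constant $C$ with $\Savg\le\Sev\le C\cdot\Savg$ on all pairs of states (Theorem~\ref{thm:main}). The proof gives no bound on $C$.
\item[$\star$] With $a=\Savg$ we prove the explicit bound $\Sev\le10\max\{(Na)^{1/(k+1)},Na,Na^2\}$. Here $k$ is the total number of clocks and $N$ is a region count, exponential in the size of the automata. Moreover, the simulation distances defined by $p$-th power means converge to $\Sev$ (Theorem~\ref{thm:explicit}).
\item[$\star$] Consider a game graph with $n$ states, integer weights bounded by $W$, and a coB\"uchi disjunction. If the optimal average difference level is $a<\infty$, then one strategy attains $a$ and eventually keeps the difference level within both $a+na+na^2$ and $(1+\max\{n,2\sqrt{nW}\})a$. The terms $na$, $na^2$ and $a\sqrt{nW}$ are all needed, up to constant factors (Theorem~\ref{thm:diff} and Example~\ref{ex:tight}).
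\item[$\star$] For debit levels the worst ratio between the two values is exactly $n$, for $n\ge 2$. The proof shows that player~1 has memoryless optimal strategies for the average debit level, and that the threshold problem is in $\NPcoNP$, also with a coB\"uchi disjunction (Theorem~\ref{thm:debit}).
\end{itemize}
The main proof has two parts. The first is combinatorial. Against a positional strategy the opponent can repeat any cycle, so a recurring spike must be paid for within one simple cycle, and a simple cycle contains only boundedly many cheap configurations. Applied at every time scale, this gives the H\"older bound. The second part is geometric. Deformations of the time axis show that, within a clock region, both distances grow linearly away from the faces on which they vanish. The H\"older bound forces these faces to be the same.

\smallskip\noindent\textbf{Related Work.}
Simulation distances for maximal timing mismatch go back to Henzinger, Majumdar and Prabhu~\cite{HMP}. The distances and the level objectives studied here are those of~\cite{CP}, which is concerned with computing them. Algorithms for branching distances on finite weighted systems are given in~\cite{FLQ}, and the trace distance for maximal mismatch is studied in~\cite{Ros}. We know of no earlier upper bound on $\Sev$ in terms of $\Savg$.

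The closest results concern average-energy games on finite graphs, with nonnegative energy and no coB\"uchi disjunction. Larsen, Laursen and Zimmermann~\cite{LLZ} show that the average energy can be kept finite iff the energy can be kept bounded. Bouyer, Hofman, Markey, Randour and Zimmermann~\cite{BHMRZ} find short cycles of low average by counting low configurations, an idea that we share. They deduce that an achievable average can be achieved under a doubly exponential cap on the energy, and show that this is almost tight. Their cap holds at all times. Ours holds only eventually, and is polynomial in the number of states and in the average.

Average-energy games without bounds are memorylessly determined and lie in $\NPcoNP$~\cite{BEGM,BMRLL}. For average debit levels, a pseudo-polynomial algorithm is presented in~\cite{CP}, and the introduction of~\cite{BMRLL} lists the complexity and the memory requirements as open. Finally, Lemma~\ref{lem:positional} is a variant of the theorem of Ohlmann and Skrzypczak~\cite{OS} that strict mean-payoff objectives are positional on infinite arenas. We claim no novelty for that lemma, and prove it in the form that we need.

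\section{Quantitative Timed Simulation Functions}\label{sec:defs}

In this section we recall the distances of~\cite{CP}. We write $z^+=\max(z,0)$ and $z^-=\max(-z,0)$.

\smallskip\noindent\textbf{Timed Automata.}
A timed automaton~\cite{AD} has finitely many locations, clocks and edges. A location carries an observation and an invariant, and an edge carries a guard and a set of clocks to reset. Guards and invariants are Boolean combinations of constraints $x\le d$ and $x\ge d$, with $x$ a clock and $d\in\nat$. A \emph{state} is a location with a clock valuation that satisfies its invariant. A \emph{transition} $s\xrightarrow{\Delta}s'$ consists of a delay $\Delta\ge0$, during which the invariant holds, followed by an edge. Pure delay steps can be modelled by self-loops. We assume that the automata are \emph{non-blocking}: every state has a transition.

\smallskip\noindent\textbf{Distances Between Runs.}
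Let $T_i$ and $T_i'$ be the global times of the $i$-th transitions of two infinite runs, both started at time $0$, and let $\delta_i=|T_i-T'_i|$. If the runs have the same sequence of observations, put
\[
\mathcal D_{\ev}=\limsup_{i\to\infty}\delta_i,\qquad
\mathcal D_p=\limsup_{m\to\infty}\Bigl(\frac1m\sum_{i=1}^m\delta_i^{\,p}\Bigr)^{1/p}\quad(p=1,2,\dots).
\]
Otherwise all these quantities are $\infty$. The average mismatch of~\cite{CP} is $\mathcal D_1$. A run is \emph{time-divergent} if $T_i\to\infty$. The \emph{refinement distances} of Example~\ref{ex:refine} take the supremum, over time-divergent runs of the implementation, of the infimum over runs of the specification.

\smallskip\noindent\textbf{Simulation Functions.}
Let $s_r$ and $s_s$ be states of timed automata $\A_r$ and $\A_s$. In each round of the simulation game, player~2 extends the run from $s_r$ by a transition, and then player~1 extends the run from $s_s$. For a distance $\mathcal D$ between runs, the payoff is $\mathcal D$ if the run of $\A_r$ is time-divergent, and is $0$ otherwise. The value is the infimum, over strategies of player~1, of the supremum of the payoffs of their outcomes. We denote the values for $\mathcal D_{\ev}$ and $\mathcal D_p$ by $\Sev(s_r,s_s)$ and $\Sp(s_r,s_s)$, and put $\Savg=\mathcal S_1$. By the power mean inequality,
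\begin{equation}\label{eq:chain}
\Savg=\mathcal S_1\le\mathcal S_2\le\dots\le\Sev .
\end{equation}

\section{Countable-state Game Arenas}\label{sec:arenas}

The accumulated mismatch is unbounded, so we first compare the two objectives on infinite arenas.

\smallskip\noindent\textbf{Arenas and Strategies.}
An \emph{arena} has a countable set $V$ of vertices, a cost function $f:V\to\nat$, and a set $B\subseteq V$. Each vertex has a nonempty countable set of actions, and each action has a nonempty set of successor vertices. In each round player~2 picks an action of the current vertex, and player~1 picks one of its successors. A strategy of player~1 is \emph{positional} if it depends only on the current vertex and action.

\smallskip\noindent\textbf{Objectives.}
A play $\rho=v_0v_1\dots$ is \emph{fair} if it visits $B$ infinitely often. For fair plays let
\[
\Avg(\rho)=\limsup_{m\to\infty}\frac1m\sum_{i<m}f(v_i),\qquad \Ev(\rho)=\limsup_{i\to\infty}f(v_i).
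\]
On other plays both payoffs are $0$. This is the disjunction with the coB\"uchi set $V\setminus B$ in the sense of~\cite{CP}. Neither payoff depends on finite prefixes. Player~1 minimizes, and the values at $v$, defined as in Section~\ref{sec:defs}, are $\avg(v)$ and $\ev(v)$.

\begin{lemma}\label{lem:positional}
If $t$ is rational and $\avg(v_0)<t$, then player~1 has a positional strategy all of whose outcomes from $v_0$ satisfy $\Avg\le t$.
\end{lemma}
\begin{proof}
Call $U\subseteq V$ \emph{good} if some positional strategy keeps every play from $U$ inside $U$ and ensures $\Avg\le t$. The union $Z$ of all good sets is the union of a sequence $U_0,U_1,\dots$ of good sets. At $v\in Z$, play the strategy of the first $U_j$ that contains $v$. The index $j$ never increases along a play, so it stabilizes. Hence $Z$ is good. We must show that $v_0\in Z$.

A finite path $u_0\dots u_m$, with $m\ge0$, is \emph{outside} if it avoids $Z$. Its \emph{excess} is $\sum_{i<m}(f(u_i)-t)$. We prove two claims about every vertex $v\notin Z$.

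\smallskip\noindent\emph{Claim 1. From $v$, player~2 can force an outside path that ends in $B$.}
Let $Y$ be the set of vertices outside $Z$ from which he cannot. Then $Y\cap B=\emptyset$, and every action at a vertex of $Y$ has a successor in $Y\cup Z$. If player~1 picks such successors, every play enters $Z$ or is not fair. So $Y\cup Z$ is good, and $Y=\emptyset$.

\smallskip\noindent\emph{Claim 2. For every $K$, from $v$, player~2 can force an outside path of excess greater than $K$.}
Let $b$ be the denominator of $t$. For $v\notin Z$ let $h(v)$ be the least $K\in\frac1b\nat$ for which he cannot, and let $h(v)=\infty$ if there is none. Suppose that $h(v)$ is finite, and put $K'=h(v)-(f(v)-t)$. Then every action at $v$ has a successor $u$ with $u\in Z$ or $h(u)\le K'$. Indeed, otherwise player~2 could play an action with no such successor and then force a further excess greater than $K'$, using the path of length $0$ if $K'<0$. This contradicts the definition of $h(v)$. If player~1 always picks such successors, then a play from $v$ either enters $Z$ or has excess at most $h(v)$ on all its prefixes. So $Z\cup\{v\notin Z: h(v)<\infty\}$ is good, and $h$ is infinite everywhere outside $Z$.

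\smallskip
Suppose that $v_0\notin Z$. Player~2 applies the two claims alternately. When he applies Claim~2 after $m$ rounds, he takes $K=tm$. This phase lasts at least one round, and at its end the whole prefix has positive excess. The resulting play is fair and has $\Avg\ge t$, whatever player~1 does. This contradicts $\avg(v_0)<t$.\qed
\end{proof}

The arena is \emph{proper} if for every $r$ only finitely many vertices have cost at most $r$. In a proper arena the sum
\[
\Phi(t)=\sum_{v\in V}\bigl(t-f(v)\bigr)^+
\]
is finite and nondecreasing in $t$. Every simple cycle $\Gamma$ of mean cost at most $t$ satisfies
\begin{equation}\label{eq:budget}
\sum_{v\in\Gamma}\bigl(f(v)-t\bigr)^+\ \le\ \sum_{v\in\Gamma}\bigl(t-f(v)\bigr)^+\ \le\ \Phi(t).
\end{equation}

Given a positional strategy and an initial vertex, consider the directed graph formed by the vertices and steps that occur in outcomes. Its infinite paths from the initial vertex are exactly the outcomes. A \emph{fair component} is a strongly connected component of this graph that contains a cycle through $B$.

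\begin{lemma}\label{lem:cycles}
In a proper arena, suppose that a positional strategy ensures $\Avg\le t$ from $v_0$, where $t\ge0$ is real.
\begin{enumerate}
\item Every fair outcome eventually stays in a fair component.
\item Every cycle in a fair component has mean cost at most $t$.
\item Every vertex of a fair component has cost at most $t+\Phi(t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
A fair outcome visits the finite set $\{v:f(v)\le t+1\}$ infinitely often, so some vertex occurs infinitely often. From its first occurrence on, the play stays in the component of this vertex, and that component is fair.

For the second item, fix a cycle in a fair component, and a closed walk through $B$ from a vertex of the cycle. Player~2 moves to this vertex. In stage $i=1,2,\dots$ he follows the cycle $i$ times and the walk once. This outcome is fair, and its average cost converges to the mean cost of the cycle.

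Every vertex of a fair component lies on a simple cycle in it, so the third item follows from~\eqref{eq:budget}.\qed
\end{proof}

\begin{theorem}\label{thm:arena}
In a proper arena, let $a=\avg(v_0)$ be finite. Player~1 has a positional strategy all of whose outcomes from $v_0$ satisfy both $\Avg\le a$ and $\Ev\le a+\Phi(a)$.
\end{theorem}
\begin{proof}
The set $F=\{v:f(v)\le a+1+\Phi(a+1)\}$ is finite. Choose a rational $t\in(a,a+1)$ such that no simple cycle within $F$ has its mean cost in $(a,t]$, and take the strategy of Lemma~\ref{lem:positional}. By Lemma~\ref{lem:cycles}, its fair components lie in $F$. Their simple cycles have mean cost at most $t$, and hence at most $a$. A finite path in such a component decomposes into simple cycles and fewer than $|F|$ further steps. So the strategy ensures $\Avg\le a$. Lemma~\ref{lem:cycles}, now with $a$ in place of $t$, gives the bound on $\Ev$.\qed
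\end{proof}

\section{Finite-state Game Graphs}\label{sec:finite}

In this section we treat the level objectives of~\cite{CP}, for which we obtain tight bounds. Section~\ref{sec:timed} does not depend on it.

\subsection{Basic Definitions and Known Results}

\noindent\textbf{Game Graphs and Levels.}
A \emph{game graph} $G$ has a set $Q$ of $n$ states, each owned by one player and each with an outgoing edge. It has integer edge weights $w$ of absolute value at most $W\ge1$, and a set $B\subseteq Q$ that defines the fair plays. The owner of the current state picks the next edge. The \emph{level} of a prefix is the initial level plus the sum of its weights. The initial level is $0$ unless stated otherwise.

The configurations $(q,c)\in Q\times\zed$ form an arena: a player-1 state has a single action, and a player-2 state has one action for each edge. The cost $|c|$ gives the \emph{difference level} objectives, and the cost $c^-$ gives the \emph{debit level} objectives. A strategy is \emph{memoryless} if it depends only on the state $q$. In decision problems all numbers are written in binary.

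\begin{theorem}[Known results]\label{thm:known}
The following hold for finite game graphs.
\begin{enumerate}
\item \emph{(Energy B\"uchi games~\cite{CD}.)} The states split into two sets. From the first, a memoryless strategy of player~1 makes the level unbounded above on every fair outcome. From the second, a strategy of player~2 makes every outcome fair and keeps the level at most $nW$ above its initial value.
\item \emph{(Mean-payoff games~\cite{EM,ZP}.)} The states split into two sets. From the first, a memoryless strategy of player~1 makes all reachable cycles nonnegative. From the second, a memoryless strategy of player~2 makes all reachable cycles negative.
\item \emph{(Mean-payoff parity games~\cite{CHJ,BMOU,CD}.)} If costs in $\nat$ are attached to the states, then the game with payoff $\Avg$ is determined, and both players have strategies that are optimal from all states. That of player~1 can be taken memoryless. If $B=Q$, so can that of player~2~\cite{EM}.
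\end{enumerate}
Membership in the sets of items 1 and 2, and comparison of the value in item 3 with a rational number, are in $\NPcoNP$.\qed
\end{theorem}
Item~3 is usually stated with the lower limit, and with payoff $-\infty$ on plays that are not fair. Our value is the maximum of that value and $0$. The two limits give the same value because, against a memoryless strategy of player~1, the best payoff of a fair play is in both cases the largest cycle mean in a fair component.

\subsection{New Results -- Difference Level Objectives}

\begin{theorem}\label{thm:diff}
For the cost $|c|$, let $a=\avg(q,0)$ be finite. Player~1 has a strategy all of whose outcomes from $(q,0)$ satisfy $\Avg\le a$ and
\[
\Ev\ \le\ \min\Bigl\{\,a+na+na^2,\ \ \bigl(1+\max\{n,2\sqrt{nW}\}\bigr)\,a\,\Bigr\}.
\]
\end{theorem}
\begin{proof}
The arena is proper, and $\Phi(a)=n\bigl(a+2\sum_{j\ge1}(a-j)^+\bigr)\le n(a+a^2)$. So the strategy of Theorem~\ref{thm:arena} satisfies the first bound. If $a\le1$, then $\Phi(a)=na$, and the second bound follows as well.

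Let $a>1$, so that $\Phi(a)\le2na^2$. Consider a vertex of cost $h>a$ in a fair component, and a simple cycle through it in that component. By Lemma~\ref{lem:cycles} the cycle has mean cost at most $a$, so it contains a vertex of cost at most $a$. The vertex $j$ steps after the chosen one has cost at least $h-jW$. The positions $j$ with $h-jW>a$ all precede the first vertex of cost at most $a$, so they are distinct vertices of the cycle. By~\eqref{eq:budget},
\[
\frac{(h-a)^2}{2W}\ \le\ \sum_{j\ge0}(h-a-jW)^+\ \le\ 2na^2 .
\]
Thus $h\le(1+2\sqrt{nW})\,a$.\qed
\end{proof}

\begin{example}[Tightness]\label{ex:tight}
Let player~1 own all states, and let $B=Q$. Write $a$ and $e$ for the average and the eventual maximal value. A single cycle of length $n\ge2$ with weights $-1,1,0,\dots,0$ has $a=1/n$ and $e=1=na$.

Next take two cycles that share only the initial state. The \emph{slow} cycle has $m\ge2$ edges with weights $0,\dots,0,1$. The \emph{fast} cycle has $j$ edges of weight $-W$, then $j-1$ edges of weight $W$, and then one edge of weight $W-s$, where $1\le s\le W$. So $n=m+2j-1$. A play of bounded level takes the fast cycle infinitely often, and hence $e\ge jW/2$. Alternating $s$ slow cycles with one fast cycle gives $a\le s+2j^2W/(ms)$.
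\begin{itemize}
\item For $j=1$ and $W=ms^2$ we get $a\le3s$ and $e\ge(n-1)a^2/18$. Here $a\to\infty$ as $s\to\infty$, by Theorem~\ref{thm:diff}.
\item For $j=m$, $W=mr^2$ and $s=mr$, with an integer $r\ge1$, we get $a\le3mr$ and $e\ge m^2r^2/2\ge a\sqrt{nW}/11$.\qed
\end{itemize}
\end{example}

\begin{example}[The Transient Is Not Controlled]
Let a player-2 state outside $B$ have a loop of weight $-1$ and an edge of weight $0$ to a state in $B$. Let that state belong to player~1, who can take cycles of weight $1$ and of weight $0$ from it, the latter with all weights zero. The average and the eventual maximal values are $0$ for both costs. Yet player~2 can produce fair plays with arbitrarily large maximal debit. So no bound of the above kind holds for the maximal level. In particular, the implication from infinite maximal debit to infinite average debit in~\cite[Section~4.3]{CP} can fail when coB\"uchi states are present. We use no result of that section.\qed
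\end{example}

\subsection{New Results and Algorithms -- Debit Level Objectives}

For the cost $c^-$ the arena is not proper. We use instead that $\avg(q,c)$ is nonincreasing in $c$. The plan is to freeze each state at the least level that is sufficient for a given threshold. The frozen levels play the role of an energy progress measure~\cite{BCDGR}.

\smallskip\noindent\textbf{Partition of the States.}
Let $Q_0$ and $X$ be the first and the second set of Theorem~\ref{thm:known}(1), with strategies $\pi$ of player~1 and $\tau$ of player~2. Each strategy keeps the play in its own set, since otherwise the opponent could switch to the other strategy and defeat it. So $X$ induces a game graph, and player~1 has no edge that leaves $X$. Let $Y$ and $Q_\infty$ be the first and the second set of Theorem~\ref{thm:known}(2) for this graph. For the same reason, within $X$, the two strategies of that item keep the play in $Y$ and in $Q_\infty$ respectively.

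\begin{lemma}\label{lem:partition}
Let $c\in\zed$.
\begin{enumerate}
\item For $q\in Q_0$, the strategy $\pi$ ensures $\Avg=\Ev=0$ from $(q,c)$.
\item For $q\in Q_\infty$, we have $\avg(q,c)=\infty$.
\item For $q\in Y$, we have $-c-nW\le\avg(q,c)\le(nW-c)^+$.
\end{enumerate}
\end{lemma}
\begin{proof}
A fair outcome of $\pi$ eventually stays in a strongly connected component of the finite graph restricted by $\pi$, and visits some $b\in B$ infinitely often. Every closed walk through $b$ in this component has positive weight, since repeating it gives a fair outcome. The component therefore has no negative cycle, because such a cycle could be pumped inside a closed walk through $b$. So the levels at the visits to $b$ tend to $+\infty$, and after each visit the level drops by at most $nW$. The debit is eventually $0$.

From any $(q,c)$ with $q\in X$, the strategy $\tau$ ensures $\Avg\ge-c-nW$. From $Q_\infty$, player~2 can lower the level as far as he likes before he switches to $\tau$. From $Y$, player~1 can keep the level at least $c-nW$ until the play enters $Q_0$, where she switches to $\pi$.\qed
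\end{proof}

Fix a rational $t\ge0$. By Lemma~\ref{lem:partition}, for each $q\in Y$ the number
\[
u_t(q)=\min\{c\in\zed:\avg(q,c)\le t\}
\]
exists and lies in $[-t-nW,\,nW]$.

\smallskip\noindent\textbf{The Frozen Game.}
For any $u:Y\to\zed$ we define a finite game $G_t[u]$ with state costs and payoff $\Avg$. It has the states $q\in Y$, with cost $u(q)^-$ and with ownership and membership in $B$ unchanged. It also has two absorbing states in $B$, namely $\win$ of cost $0$ and $\lose$ of cost $\lceil t\rceil+1$. An edge $(q,q')$ of $G$ with $q\in Y$ is
\begin{itemize}
\item kept, if $q'\in Y$ and $u(q)+w(q,q')=u(q')$;
\item redirected to $\win$, if $q'\in Q_0$, or if $q'\in Y$ and $u(q)+w(q,q')>u(q')$;
\item redirected to $\lose$, if $q'\in Q_\infty$, or if $q'\in Y$ and $u(q)+w(q,q')<u(q')$.
\end{itemize}

\begin{lemma}\label{lem:frozen}
Let $u:Y\to\zed$.
\begin{enumerate}
\item Suppose that all states of $Y$ have value at most $t$ in $G_t[u]$. Then a memoryless strategy of player~1 in $G$ ensures $\Avg\le t$ and $\Ev\le nt$ from all $(q,c)$ with $q\in Y$ and $c\ge u(q)$.
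\item Suppose that all states of $Y$ have value greater than $t$ in $G_t[u]$. Then $\avg(q,c)>t$ for all $q\in Y$ and $c\le u(q)$. If $B=Q$, a memoryless strategy of player~2 ensures $\Avg>t$ from these configurations.
\item The hypothesis of item 1 holds for $u=u_t$, and that of item 2 holds for $u=u_t-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $q\in Y$, call $c-u(q)$ the \emph{surplus} of $(q,c)$. Along an edge within $Y$, the surplus is unchanged if the edge is kept. It rises by at least $1$ if the edge is redirected to $\win$, and falls by at least $1$ if it is redirected to $\lose$.

\smallskip\noindent\emph{Item 1.}
On $Y$, player~1 uses the edges chosen by a memoryless optimal strategy of $G_t[u]$. On $Q_0$ she uses $\pi$. No outcome takes an edge redirected to $\lose$. If an outcome enters $Q_0$, or if its surplus tends to infinity, then both payoffs are $0$. Otherwise a suffix of it is an outcome of the optimal strategy in $G_t[u]$ that stays in $Y$. The surplus is nonnegative, so the debits are at most the frozen costs, and $\Avg\le t$. If the outcome is fair, then by Lemma~\ref{lem:cycles} each state visited infinitely often lies on a simple cycle in $Y$ of mean frozen cost at most $t$. Its frozen cost is therefore at most $nt$.

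\smallskip\noindent\emph{Item 2.}
Let $t'>t$ be the least value of a state of $Y$ in $G_t[u]$. Player~2 follows an optimal strategy of $G_t[u]$, so no edge redirected to $\win$ is taken. If the play enters $Q_\infty$, he can ensure $\Avg\ge t'$ from there. After any other edge redirected to $\lose$, he restarts the optimal strategy. If the level falls below $-t'-nW$, he switches to $\tau$, which ensures $\Avg\ge t'$. A play that stays in $Y$ without this switch has only finitely many restarts, since each of them lowers the surplus. A suffix of it is then an outcome of the optimal strategy. The surplus is at most $0$, so the debits are at least the frozen costs, and again $\Avg\ge t'$.

If $B=Q$, he uses a memoryless optimal strategy on $Y$ and the strategy with negative cycles on $Q_\infty$. The switch to $\tau$ is not needed: a play that enters $Q_\infty$, or has infinitely many restarts, is fair and its level tends to $-\infty$.

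\smallskip\noindent\emph{Item 3.}
Let $u=u_t$. For each of the finitely many edges $(q,q')$ redirected to $\lose$, the configuration $(q',u(q)+w(q,q'))$ has value greater than $t$. For all small $\varepsilon>0$ these values exceed $t+\varepsilon$. Given $q_0\in Y$, take a strategy that ensures $\Avg\le t+\varepsilon$ from $(q_0,u(q_0))$. None of these configurations occurs in its outcomes. Copying it in $G_t[u]$, until $\win$ is reached, ensures $\Avg\le t+\varepsilon$ there. So $q_0$ has value at most $t$.

Now let $u=u_t-1$, and suppose that some $q\in Y$ has value at most $t$ in $G_t[u]$. From $(q,u(q))$, player~1 follows an optimal strategy of $G_t[u]$. As long as only kept edges occur, the debits equal the frozen costs. The first edge that is not kept is redirected to $\win$. It leads to $Q_0$ or to some $(q',c')$ with $c'\ge u_t(q')$, and so to a configuration of value at most $t$. Hence $\avg(q,u_t(q)-1)\le t$, contrary to the definition of $u_t$.\qed
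\end{proof}

\begin{theorem}\label{thm:debit}
For the cost $c^-$ and every state $q$ of a game graph, the following hold.
\begin{enumerate}
\item $\avg(q,0)\le\ev(q,0)\le n\cdot\avg(q,0)$. For every $n\ge2$ the factor $n$ is best possible.
\item Player~1 has a memoryless strategy that is optimal for the average debit level from $q$. If $B=Q$, so does player~2.
\item Deciding whether $\avg(q,0)\le t$, for a given rational $t\ge0$, is in $\NPcoNP$. Mean-payoff games reduce to this problem in polynomial time.
\end{enumerate}
\end{theorem}
\begin{proof}
For $q\in Q_0\cup Q_\infty$, the inequalities and item~2 follow from Lemma~\ref{lem:partition} and the definition of $Q_\infty$. Let $q\in Y$ and $a=\avg(q,0)$. For every rational $t>a$ we have $u_t(q)\le0$, so Lemma~\ref{lem:frozen} gives a memoryless strategy with $\Avg\le t$ and $\Ev\le nt$. There are finitely many memoryless strategies, so one of them works for $t$ arbitrarily close to $a$. It ensures $\Avg\le a$ and $\Ev\le na$. For player~2 there is nothing to prove if $a=0$. Otherwise we argue in the same way with rationals $0\le t<a$, for which $u_t(q)-1\ge0$. The single cycle of Example~\ref{ex:tight} attains the factor $n$.

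The partition into $Q_0$, $Y$ and $Q_\infty$ can be guessed together with the certificates provided by Theorem~\ref{thm:known}. It settles the instance unless $q\in Y$. In that case, a positive instance is certified by a function $u$ with $u(q)\le0$ that satisfies the hypothesis of Lemma~\ref{lem:frozen}(1). A negative instance is certified by a function $u$ with $u(q)\ge0$ that satisfies the hypothesis of Lemma~\ref{lem:frozen}(2). By Lemma~\ref{lem:frozen}(3), such functions exist and have polynomial size. Both hypotheses have polynomial certificates by Theorem~\ref{thm:known}.

Finally, let $B=Q$. Then $\avg(q,0)\le nW$ on the first set of Theorem~\ref{thm:known}(2) for $G$, and $\avg(q,0)=\infty$ on the second. This is the required reduction.\qed
\end{proof}

For $B\ne Q$, player~2 may need infinite memory. Let him own two states $q,q'$, with $B=\{q\}$, $w(q,q')=-1$, $w(q',q')=0$ and $w(q',q)=1$. From $q$ he obtains average debit $1$ by returning to $q$ more and more rarely. Every ultimately periodic play yields less.

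\section{Comparison of the Simulation Functions on Timed Automata}\label{sec:timed}

Fix timed automata $\A_r$ and $\A_s$ with $k$ clocks in total, and let the integer $M\ge1$ bound their constants. For an automaton $\A$ with location set $L$ and $h$ clocks, put $R(\A)=2|L|(2M+2)^h(h+1)^{h+1}$. Let
\[
N=4\,R(\A_r)\,R(\A_s).
\]
In Subsection~\ref{sub:reduction} we turn the simulation game into a proper arena, at an arbitrary time resolution. In Subsection~\ref{sub:explicit} we choose the resolution and obtain the explicit bound. Subsection~\ref{sub:retiming} describes how the distances vary within a region, and Subsection~\ref{sub:final} combines these results.

\subsection{Reduction to Games on Proper Arenas}\label{sub:reduction}

\noindent\textbf{Regions and Ticks.}
We count ticks of global time as in~\cite[Section~6]{CP}. Let $\alpha\ge1$ be an integer. Consider pairs $(s,T)$ of a state $s=(\ell,\kappa)$ of $\A$ and a global time $T$. Two pairs are \emph{equivalent} if they have the same location and their vectors $(\alpha\kappa,\ \alpha T-\lfloor\alpha T\rfloor)$ are region equivalent~\cite{AD} for the maximal constant $\alpha M$. A class is determined by the location, one of $2\alpha M+2$ intervals for each clock, one of two intervals for the last coordinate, and an ordering of the fractional parts. So there are at most $\alpha^hR(\A)$ classes.

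A transition of duration $\Delta$ from $(s,T)$ has $\lfloor\alpha(T+\Delta)\rfloor-\lfloor\alpha T\rfloor$ \emph{ticks}. As time passes, equivalent pairs run through the same sequence of classes, and a tick occurs whenever the last coordinate returns to $0$. Guards, invariants and resets respect the equivalence. Consequently, if one member of a class $r$ has a transition with $d$ ticks into the class $r_1$, then every member of $r$ has one. We then write $r\xrightarrow{d}r_1$.

\smallskip\noindent\textbf{The Arena.}
Fix also an integer $p\ge1$. The vertices are the tuples $(r,r',c,b,o)$, where $r$ and $r'$ are classes of $\A_r$ and $\A_s$, $c\in\zed$, and $b,o\in\{0,1\}$. An action is a step $r\xrightarrow{d}r_1$. For each step $r'\xrightarrow{d'}r_1'$, this action has the successor $(r_1,r_1',c_1,b_1,o_1)$ given as follows:
\begin{itemize}
\item $b_1=1$ iff $d\ge1$;
\item $o_1=1$ iff $o=1$ or the observations of $r_1$ and $r'_1$ differ;
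\item $c_1=c+d-d'$ if $o_1=0$, and $c_1=c+1$ otherwise.
\end{itemize}
The set $B$ consists of the vertices with $b=1$. The cost of a vertex is $\chi(c)^p$, where $\chi(c)=(|c|-1)^+$. Subtracting $1$ ensures that rounding errors are never charged to player~1. There are at most $N\alpha^k$ vertices for each $c$, so the arena is proper.

For states $s_r$ and $s_s$, the initial vertex $v_0$ consists of the classes of $(s_r,0)$ and $(s_s,0)$, with $c=b=0$, and with $o=1$ iff their observations differ.

\begin{lemma}\label{lem:transfer}
We have $\avg(v_0)\le(\alpha\,\Sp(s_r,s_s))^p$ and $\alpha\,\Sev(s_r,s_s)\le\ev(v_0)^{1/p}+2$.
\end{lemma}
\begin{proof}
Each play of the simulation game projects to a play of the arena. The projection is fair iff the run of $\A_r$ is time-divergent. If the observations always agree, then after round $i$ the counter is $c_i=\lfloor\alpha T_i\rfloor-\lfloor\alpha T'_i\rfloor$, and so
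\[
\chi(c_i)\ \le\ \alpha\delta_i\ \le\ \chi(c_i)+2 .
\]
If they differ in some round, then $\chi(c_i)\to\infty$. In that case all payoffs in both games are $\infty$ on a fair play, and $0$ otherwise. So the two inequalities hold for the payoffs of every play and its projection.

It remains to transfer strategies of player~1. Given a strategy in the arena, she plays the simulation game by projecting the moves of player~2 and realizing the prescribed answers by concrete transitions. Given a strategy in the simulation game, she plays in the arena by maintaining a concrete play: she realizes each action of player~2 by a concrete transition and projects the prescribed answer. Both are possible because every member of a class can realize every step of that class. In either direction, each outcome of the new strategy is related by projection to an outcome of the old one.\qed
\end{proof}

\subsection{An Explicit Bound}\label{sub:explicit}

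\begin{lemma}\label{lem:scale}
Let $a_p=\Sp(s_r,s_s)$ be finite. For every integer $\alpha\ge1$,
\[
\Sev(s_r,s_s)\ \le\ a_p\,\bigl(1+N\alpha^k(2\alpha a_p+3)\bigr)^{1/p}+\frac2\alpha .
\]
\end{lemma}
\begin{proof}
Put $t=(\alpha a_p)^p$. A vertex of cost less than $t$ has $|c|<\alpha a_p+1$, and at most $2\alpha a_p+3$ integers $c$ satisfy this. Hence $\Phi(t)\le tN\alpha^k(2\alpha a_p+3)$. By Lemma~\ref{lem:transfer} we have $\avg(v_0)\le t$, so Theorem~\ref{thm:arena} gives $\ev(v_0)\le t+\Phi(t)$. Now apply the second inequality of Lemma~\ref{lem:transfer}.\qed
\end{proof}

\begin{theorem}\label{thm:explicit}
Let $s_r$ and $s_s$ be states of $\A_r$ and $\A_s$, and let $a=\Savg(s_r,s_s)$. Then
\[
a\ \le\ \Sev(s_r,s_s)\ \le\ 10\max\bigl\{(Na)^{1/(k+1)},\ Na,\ Na^2\bigr\}.
\]
Moreover, $\lim_{p\to\infty}\Sp(s_r,s_s)=\Sev(s_r,s_s)$.
\end{theorem}
\begin{proof}
By~\eqref{eq:chain} we may assume that $a$ is finite. Write $e=\Sev(s_r,s_s)$. For $p=1$, Lemma~\ref{lem:scale} reads
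\[
e\ \le\ a+N\alpha^ka\,(2\alpha a+3)+2/\alpha .
\]
If $a=0$, let $\alpha\to\infty$ to get $e=0$. If $Na\ge1$, take $\alpha=1$ to get $e\le6Na+2Na^2$. If $0<Na<1$, put $x=(Na)^{1/(k+1)}$ and $\alpha=\lfloor1/x\rfloor\ge1/(2x)$. Then $a\le x$, $\alpha a\le1$ and $N\alpha^ka\le x$, so $e\le x+5x+4x$.

In particular $e$ is finite. By~\eqref{eq:chain}, the numbers $a_p=\Sp(s_r,s_s)$ converge to some $a_\infty\le e$. For fixed $\alpha$, letting $p\to\infty$ in Lemma~\ref{lem:scale} gives $e\le a_\infty+2/\alpha$. Hence $e=a_\infty$.\qed
\end{proof}

\subsection{Deforming the Time Axis}\label{sub:retiming}

We use two standard devices: the automorphisms of the time line with its integer shifts (see~\cite{BL}), and barycentric coordinates on regions (see~\cite{Puri}).

A \emph{retiming} is an increasing bijection $\varphi:\reals\to\reals$ with $\varphi(0)=0$ and $\varphi(z+1)=\varphi(z)+1$ for all $z$. Fix a location in each automaton. A pair of states is then a valuation $\kappa$ of all $k$ clocks, and $\varphi\circ\kappa$ is another such pair.

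\begin{lemma}\label{lem:retiming}
Let $\mathcal S$ be $\Savg$ or $\Sev$, and let $\varphi$ be a retiming.
\begin{enumerate}
\item If $\varphi$ is $\lambda$-Lipschitz, then $\mathcal S(\varphi\circ\kappa)\le\lambda\,\mathcal S(\kappa)$.
\item If $|\varphi(z)-z|\le\eta$ for all $z$, then $\mathcal S(\varphi\circ\kappa)\le\mathcal S(\kappa)+2\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The map $\psi(z)=-\varphi(-z)$ is a retiming that satisfies the same hypotheses as $\varphi$. Describe a valuation at global time $T$ by the times $\theta_x$ at which the clocks were last reset, so that $x$ has value $T-\theta_x$. Initially $\theta_x=-\kappa(x)$. Apply $\psi$ to all global times and all reset times. The initial valuation becomes $\varphi\circ\kappa$. For an integer $d$ we have $T-\theta_x\le d$ iff $\psi(T)-\psi(\theta_x)\le d$, and likewise for $\ge$. So guards and invariants are preserved.

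This gives a bijection between the finite plays from $\kappa$ and those from $\varphi\circ\kappa$ that respects prefixes, and hence a bijection between strategies. It preserves observations and time divergence. A mismatch $|T-T'|$ becomes $|\psi(T)-\psi(T')|$. This is at most $\lambda|T-T'|$ in the first case, and at most $|T-T'|+2\eta$ in the second.\qed
\end{proof}

\noindent\textbf{Cells.}
Replacing a clock value greater than $M$ by $M+1$ does not change the available sequences of delays and edges. We may thus assume that $\kappa\in[0,M+1]^k$. Let $z_1<\dots<z_j$ be the distinct nonzero fractional parts in $\kappa$, and put $z_0=0$ and $z_{j+1}=1$. The \emph{cell} of a pair of states is obtained by fixing the locations, the integer parts, and for each clock the index of its fractional part. There are finitely many cells. The \emph{gaps} $g_i=z_{i+1}-z_i$ identify a cell with the open simplex
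\[
\{(g_0,\dots,g_j): g_i>0\text{ for all }i,\ g_0+\dots+g_j=1\},\qquad j\le k .
\]

\begin{lemma}\label{lem:cell}
Let $\mathcal S$ be $\Savg$ or $\Sev$. On each cell, $\mathcal S$ is either infinite everywhere or finite everywhere. In the latter case it extends continuously to the closed simplex, and for all points $g,g'$ of the closed simplex and all $\lambda\ge1$ the extension satisfies
\begin{align}
&|\mathcal S(g)-\mathcal S(g')|\le2\,\|g-g'\|_1,\label{eq:lip}\\
&\mathcal S(g')\le\lambda\,\mathcal S(g)\quad\text{whenever } g'\le\lambda g\text{ coordinatewise}.\label{eq:hom}
\end{align}
\end{lemma}
\begin{proof}
For $g$ and $g'$ in the open simplex, take the piecewise linear retiming that sends each $z_i$ to the corresponding $z'_i$. Its slopes are $g'_i/g_i$, and it moves no point by more than $\|g-g'\|_1$. Lemma~\ref{lem:retiming} gives the dichotomy and both inequalities on the open simplex. By~\eqref{eq:lip} the continuous extension exists and satisfies~\eqref{eq:lip}. To extend~\eqref{eq:hom}, take an interior point $y$, replace $g$ and $g'$ by $(1-\varepsilon)g+\varepsilon y$ and $(1-\varepsilon)g'+\varepsilon y$, and let $\varepsilon\to0$. The replacement preserves $g'\le\lambda g$ because $\lambda\ge1$.\qed
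\end{proof}

The extension may differ from the true distance at boundary states, since these belong to other cells. It would therefore not suffice to know that $\Savg$ and $\Sev$ vanish at the same states. We need the uniform bound of Theorem~\ref{thm:explicit}, which passes to limits.

\subsection{Final Result}\label{sub:final}

\begin{theorem}\label{thm:main}
Let $\A_r$ and $\A_s$ be non-blocking, diagonal-free timed automata. There is a constant $C\ge1$, depending only on the automata, such that for all states $s_r$ of $\A_r$ and $s_s$ of $\A_s$,
\[
\Savg(s_r,s_s)\ \le\ \Sev(s_r,s_s)\ \le\ C\cdot\Savg(s_r,s_s).
\]
\end{theorem}
\begin{proof}
It suffices to find a constant for each cell on which $\Savg$ is finite. By Theorem~\ref{thm:explicit}, $\Sev$ is finite there too. Let $a$ and $e$ be the extensions of the two functions to the closed simplex, and let $e_{\max}$ be the maximum of $e$. The bound of Theorem~\ref{thm:explicit} extends by continuity, so $a(g)=0$ implies $e(g)=0$ on the whole closed simplex.

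For a nonempty $I\subseteq\{0,\dots,j\}$, the \emph{face} $I$ consists of the points whose support lies in $I$. Let $b_I$ be its barycenter, and call $I$ \emph{null} if $a(b_I)=0$. In that case $e(b_I)=0$. Every point $g'$ of the face satisfies $g'\le|I|\,b_I$, so by~\eqref{eq:hom} the function $e$ vanishes on every null face. If the full index set is null, we are done. Otherwise let $\mu>0$ be the least value of $a(b_I)$ over the sets $I$ that are not null.

Take $g$ in the open simplex, and list its coordinates in nonincreasing order. Let $I$ be the shortest nonempty initial segment of this list that is not null, and let $\gamma$ be the value of its last coordinate. Then $b_I\le g/\gamma$, so~\eqref{eq:hom} gives
\[
a(g)\ \ge\ \gamma\,a(b_I)\ \ge\ \gamma\mu .
\]
If $|I|=1$, then $\gamma\ge1/(k+1)$, and so $e(g)\le(k+1)\,e_{\max}\,\gamma$. If $|I|>1$, removing the last element of $I$ leaves a null set $I'$. At most $k$ coordinates lie outside $I'$, and each is at most $\gamma$. Moving their mass to a coordinate in $I'$ gives a point $g'$ of the face $I'$ with $\|g-g'\|_1\le2k\gamma$. Since $e(g')=0$, inequality~\eqref{eq:lip} gives $e(g)\le4k\gamma$. In both cases
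\[
e(g)\ \le\ \frac{\max\{4k,\,(k+1)\,e_{\max}\}}{\mu}\cdot a(g),
\]
and the factor depends only on the cell.\qed
\end{proof}

\section{Concluding Remarks}

Taking $\A_r=\A_s$ in Theorem~\ref{thm:main} shows that the two long-run simulation metrics of~\cite{CP} are Lipschitz equivalent on the state space of a timed automaton. A specification that can follow an implementation with arbitrarily small average error can also follow it with arbitrarily small steady-state error, though it may need a different strategy to do so (Example~\ref{ex:spikes}). The proof uses the opponent's ability to repeat a cycle of the specification's answers. Trace refinement gives him no such ability, and there the statement fails (Example~\ref{ex:refine}).

Two quantitative questions remain. The constant $C$ depends on the least positive value $\mu$ in the proof of Theorem~\ref{thm:main}, for which we have no explicit lower bound. We also do not know whether the exponent $1/(k+1)$ in Theorem~\ref{thm:explicit} can be improved while the constant stays polynomial in $N$.

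\end{document}
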